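\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\def\Om{\Omega}\def\om{\omega}\def\vp{\varphi}\def\e{\varepsilon}
\def\la{\lambda}\def\al{\alpha}\def\si{\sigma}\def\pt{\partial}
\def\df{\,\mathrm d}
\def\mcA{\mathcal A}\def\mcL{\mathcal L}\def\mcR{\mathcal R}
\def\mcE{\mathcal E}\def\mcY{\mathcal Y}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bfseries Non-Concentration for Planar Degenerate Hyperbolic Equations of Bounded Integral Curvature without Cusps and Applications to Controllability and Eigenfunction Bounds}
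\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\pt_{tt}\vp-\Div(w\nabla\vp)=f$ in a bounded planar domain when $\Delta\log w$ is merely a measure. Such a weight may vanish on a Cantor set, or on a dense subset of a subdomain. Assuming that the degeneracy is interior and that the order of $w$ at each point lies in $(-2,2)$, we prove exact controllability in any time $T>0$ by a distributed control that acts only where $\e\le w\le\e^{-1}$, with $\e$ small enough. The control can be confined to a thin neighborhood of the boundary and of a sufficiently fine grid. The total order of the zeros may be arbitrarily large. If $\log w$ is subharmonic, the bound $2$ on the orders is necessary. The proof rests on a scale-invariant non-concentration estimate. The same estimate gives H\"ormander's sharp bound $\|u\|_\infty\le C\la^{1/2}\|u\|_2$ for eigenfunctions and spectral clusters on every closed Alexandrov surface of bounded integral curvature without cusps, and in particular on every closed convex surface. The constant depends on the surface.
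\end{abstract}

\section{Introduction}\label{S1}

For uniformly hyperbolic equations, controllability is equivalent to observability \cite{Lions}, and observability is governed by the rays of geometric optics \cite{BLR}. This theory extends to $C^1$ metrics \cite{BDL}. It breaks down for H\"older coefficients, which can confine waves to arbitrarily small neighborhoods of a point \cite{CZ}. Positive results for rough coefficients are available in one dimension, where bounded variation is enough \cite{FCZ}, and under multiplier conditions; see \cite{EIMO} and its references.

For degenerate hyperbolic equations, the one-dimensional theory is well developed \cite{ACL,Gueye}. In higher dimensions, general weights have been treated by the cut-off method, in which the control covers the degenerate set; see the discussion in \cite{YG}. Yang and Guo \cite{YG} avoided this for the weight $|x|^\al$, $0<\al<2$, by combining uniformly hyperbolic approximations with the multiplier $x$; see also \cite{YW}. They argue for controls that act on a non-degenerate part of the domain, and they leave open how waves behave near degenerate points. This leads to the following question: {\it for which weights can the control stay away from the degeneracy?}

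We answer it for a large class of planar weights. Consider
\begin{equation}\label{wave}
\begin{cases}
\pt_{tt}\vp-\Div(w\nabla\vp)=\mathbf 1_G\,v, &\text{in }Q=\Om\times(0,T),\\
\vp=0, &\text{on }\pt\Om\times(0,T),\\
\vp(0)=\vp^0,\ \pt_t\vp(0)=\vp^1, &\text{in }\Om,
\end{cases}
\end{equation}
where $\Om\subset\R^2$ is a bounded domain and $G\subset\Om$ is measurable. The system is {\it exactly controllable from $G$ in time $T$} if any state in $H_0^1(\Om;w)\times L^2(\Om)$ can be steered to any other by some $v\in L^2(Q)$. The space $H_0^1(\Om;w)$ is defined in Section \ref{S2}.

A locally integrable function is {\it $\delta$-subharmonic} if its Laplacian is a signed Radon measure. If $\log w$ is $\delta$-subharmonic, we call
\[
\al(x)=\frac1{2\pi}(\Delta\log w)(\{x\})
\]
the {\it order} of $w$ at $x$. Thus $|x|^\al$ has order $\al$ at the origin. Our assumption is:
\begin{itemize}
\item[(W)] $\log w$ is $\delta$-subharmonic in a neighborhood of $\overline\Om$ and bounded in a neighborhood of $\pt\Om$, and $|\al(x)|<2$ for every $x\in\Om$.
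\end{itemize}
For $\e>0$, denote the non-degenerate region by
\[
\Om_\e=\{x\in\Om\colon \e\le w(x)\le\e^{-1}\}.
\]

Assumption (W) holds for $w=\prod_j|x-x_j|^{\al_j}$ whenever $|\al_j|<2$, $\sum|\al_j|<\infty$, and the distinct points $x_j$ lie in a compact subset of $\Om$. These points may be dense in a subdomain. By Evans' theorem \cite{Ransford}, every compact subset of $\Om$ of zero logarithmic capacity is the zero set of a weight satisfying (W). Geometrically, the travel time metric $w^{-1}|\mathrm dx|^2$ has the curvature measure $\frac12\Delta\log w$, and $\al(x)<2$ says that the cone angle $\pi(2-\al(x))$ is positive. So we are dealing with surfaces of bounded integral curvature without cusps, in the sense of Alexandrov \cite{Reshetnyak}.

The multiplier $x$ requires an upper bound for $x\cdot\nabla\log w$, which fails near any zero of positive order other than the origin. Nor can the other zeros be treated as lower order terms. Each contributes a term of size $|x-z|^{-1}$ times the energy density, and a bound in absolute value loses a logarithm of the frequency. We therefore use radial multipliers centered at {\it all} points at once. The main observation is that the error produced by the curvature at a point $z$ is, up to controlled terms, the leading term in the identity for another multiplier of the same family, centered at $z$; see \eqref{key}. The resulting system of inequalities closes when the curvature consists of one arbitrary cone point and a measure of small mass. Locally this is always the case.

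Radial multipliers go back to Rellich and Morawetz \cite{Morawetz}, and their use for Morrey-type bounds on the Helmholtz equation is due to Perthame and Vega \cite{PV}. Within a bounded number of wavelengths we use the multiplier $x$, as in \cite{YG}. The passage from resolvent estimates to observability follows \cite{BZ,Miller}, and the compactness-uniqueness argument follows \cite{BLR}.

We now state the main results. The first shows that the control never has to touch the degeneracy.

\begin{theorem}\label{T1}
Assume {\rm(W)}. Below, $\om$ denotes an open subset of $\Om$ such that $\Om\setminus\om$ is compact.
\begin{itemize}
\item[\rm(i)] For every $T>0$ there is $r_*>0$ with the following property. If all connected components of $\Om\setminus\om$ have diameter less than $r_*$, then \eqref{wave} is exactly controllable from $\om\cap\Om_\e$ in time $T$, for all sufficiently small $\e>0$.
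\item[\rm(ii)] For every $\al\in(-2,2)$ there is $\eta(\al)>0$ with the following property. Suppose that
\begin{equation}\label{global}
w(x)=c|x|^\al\exp\int\log|x-z|\df\mu_0(z),\qquad |\mu_0|(\R^2)\le\eta(\al),
\end{equation}
where $c>0$ and $\mu_0$ is a signed measure with compact support. Then there is $T_0$ such that, for every $T\ge T_0$ and every $\om$, \eqref{wave} is exactly controllable from $\om\cap\Om_\e$ in time $T$, for all sufficiently small $\e>0$.
\end{itemize}
\end{theorem}

In (i) one may take $\om=\Om$, or an arbitrarily thin neighborhood of $\pt\Om$ and of a square grid of mesh $r_*/2$. Some restriction on $\om$ is needed, because even a smooth positive weight can have closed rays. In (ii), any neighborhood of the boundary will do. For weights that have zeros but no poles, the condition on the orders is exact.

\begin{theorem}\label{T2}
Suppose that $\log w$ is locally integrable with $\Delta\log w$ bounded below near $\overline\Om$, and that $\log w$ is bounded near $\pt\Om$. Then \eqref{wave} is exactly controllable from some $\Om_\e$ in some time if and only if $\al(x)<2$ for every $x\in\Om$.
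\end{theorem}

Our estimate also applies to eigenfunctions. Let $\Sigma$ be a closed surface with a metric given in conformal charts by $n^2|\mathrm dx|^2$, where $\log n$ is $\delta$-subharmonic and every atom of the curvature measure $-\Delta\log n$ is less than $2\pi$. By the theorems of Reshetnyak and Huber \cite{Reshetnyak}, these are the {\it closed Alexandrov surfaces of bounded integral curvature without cusps}. They include the boundary of every convex body in $\R^3$. The Laplacian is defined by the form $\int|\nabla u|^2\df x$ on $H^1(\Sigma)$, in the space $L^2(\Sigma)=L^2(n^2\mathrm dx)$. Let $\Phi_j$ be an orthonormal basis of eigenfunctions, with eigenvalues $\la_j^2$.

\begin{theorem}\label{T3}
For every such surface there is a constant $C_\Sigma$ such that
\begin{equation}\label{horm}
\sum_{\la\le\la_j<\la+1}|\Phi_j(x)|^2\le C_\Sigma\,\la\qquad\text{for all }x\in\Sigma,\ \la\ge1.
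\end{equation}
In particular, $\|\Phi_j\|_\infty=O(\la_j^{1/2})$, and $[\la,\la+1)$ contains $O(\la)$ of the $\la_j$.
\end{theorem}

The round sphere shows that \eqref{horm} is sharp. For smooth metrics it is the classical bound of Avakumovi\'c, Levitan and H\"ormander \cite{Hormander}. It is known for smooth manifolds with boundary \cite{Grieser}, for Lipschitz metrics \cite{Smith}, and for flat surfaces with finitely many cone points \cite{BFM}. It fails for general H\"older metrics \cite{KST}. The conformal factors in Theorem \ref{T3} need not be locally bounded anywhere. To our knowledge, the result is new even for convex surfaces.

The rest of the paper is arranged as follows. Section \ref{S2} treats the weights, the solution spaces and local regularity. Section \ref{S3} contains the non-concentration estimate. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S4}, and Theorem \ref{T3} in Section \ref{S5}.

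\section{Solution spaces and local regularity}\label{S2}

We write $r_z=|x-z|$, $\nu_z=(x-z)/r_z$ and $\xi\wedge\xi'=\xi_1\xi_2'-\xi_2\xi_1'$. For a vector field $Y$, we put $DY(\xi,\xi)=\sum\pt_iY_j\,\xi_i\xi_j$. We fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

\subsection{Weights}

\begin{definition}\label{D1}
Let $|a|<2$, $\beta>0$ and $\eta>0$. A {\it model pair} with these parameters is a pair of functions on $\R^2$ of the form
\[
n=c_1|x|^{\beta-1}\exp\psi_1,\qquad \si=c_2|x|^a\exp\psi_2,\qquad \psi_i(x)=\int\log|x-z|\df\mu_i(z),
\]
such that either $\si=1$ or $\si n^2=1$. Here $c_i>0$, and $|\mu_1|+|\mu_2|\le\mu$ for a compactly supported positive measure $\mu$ of mass $\eta$.
\end{definition}

The case $\si=1$ is used for surfaces. The case $\si n^2=1$ is used for \eqref{wave}, with $\si=w$, $a=\al(0)$ and $\beta=1-\al(0)/2$. By the next lemma, both problems are described near each point by a model pair with $\eta$ as small as we wish.

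\begin{lemma}\label{Lrep}
Let $\psi$ be $\delta$-subharmonic near $0$, let $2\pi\gamma=(\Delta\psi)(\{0\})$, and let $\eta>0$. On a sufficiently small disc centered at $0$,
\[
\psi=c+\gamma\log|x|+\int\log|x-z|\df\mu_0(z)\quad\text{a.e.},
\]
where $\mu_0$ has compact support and $|\mu_0|(\R^2)\le\eta$.
\end{lemma}

\begin{proof}
Choose a disc $B$ centered at $0$ with $|\Delta\psi|(B\setminus\{0\})\le\pi\eta$. On $B$, the function $\psi$ is the logarithmic potential of $\frac1{2\pi}\mathbf 1_B\Delta\psi$ plus a harmonic function $g$. The test function $\vartheta(|x|/r)(g-g(0))$ is the potential of $\frac1{2\pi}$ times its Laplacian, which has total variation $O(r)$. Take $r$ small.
\end{proof}

Until the end of Section \ref{S3}, $(\si,n)$ is a model pair. The constants $C,c>0$ depend only on $a$ and $\beta$, and further dependence is shown by a subscript. We always assume that $\eta\le\frac1{200}$ and that $\eta$ is small in terms of $a$ and $\beta$.

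\begin{notation}
For a frequency $\la>0$, put $k=\la n$. Let $k(y,r)$, $n(y,r)$ and $\si(y,r)$ be the geometric means of $k$, $n$ and $\si$ over the circle $\pt B(y,r)$. Set
\[
N(y,r)=r\,k(y,r),\qquad \Theta_r(x)=\exp\int\log_+\frac r{r_z}\df\mu(z),\qquad \Gamma(x)=\int\frac{\mathrm d\mu(z)}{r_z}.
\]
Thus $N(y,r)$ measures the disc $B(y,r)$ in wavelengths, and $|\nabla\psi_1|+|\nabla\psi_2|\le\Gamma$. A {\it cell} is one of the sets
\[
D(y,R)=B(y,R)\quad\text{with }R\le|y|/2,\qquad D(0,R)=\{R/2\le|x|<R\}.
\]
On every cell, $|x|\ge R/2$.
\end{notation}

\begin{lemma}\label{Lw}
\begin{itemize}
\item[\rm(i)] $N(y,\cdot)$ is an increasing bijection of $(0,\infty)$, and
\[
(1+c)N(y,r)\le N(y,2r)\le CN(y,r).
\]
If $r\le|y|$ and $0<t\le1$, then $t^{1.01}\le N(y,tr)/N(y,r)\le t^{0.99}$. If $|y-y'|\le r$, then $N(y',r)\le CN(y,r)$.
\item[\rm(ii)] On $B(y,r)$, the two functions
\[
\frac{k}{k(y,r)}\min\{1,|x|/r\}^{1-\beta},\qquad \frac{\si}{\si(y,r)}\min\{1,|x|/r\}^{-a}
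\]
lie between $(C\Theta_r)^{-1}$ and $C\Theta_r$. On a cell, the minima can be omitted.
\item[\rm(iii)] If $0<2j\eta\le1$, then
\begin{equation}\label{jensen}
1\le\Theta_r^j\le1+2j\int(r/r_z)^{1/2}\df\mu(z).
\end{equation}
In particular, the mean of $\Theta_r^j$ over any disc of radius $r$ is at most $C$.
\end{itemize}
\end{lemma}

\begin{proof}
The mean of $\log r_z$ over $\pt B(y,r)$ is $\log\max\{|y-z|,r\}$. Hence
\[
r\pt_r\log N=1+(\beta-1)\mathbf 1_{\{r>|y|\}}+\mu_1(B(y,r))\quad\text{for a.e. }r.
\]
Moreover, $\max\{|y-z|,r\}$ changes by a factor of at most $2$ when $y$ moves by at most $r$. This gives (i). It also gives (ii), because $\log r_z=\log\max\{r_z,r\}-\log_+(r/r_z)$. Jensen's inequality yields $\Theta_r^j\le\eta^{-1}\int\max\{1,r/r_z\}^{j\eta}\df\mu$. Now (iii) follows from $s^{2j\eta}\le1+2j\eta(s-1)$ for $s\ge1$.
\end{proof}

\subsection{Solution spaces}

By Lemma \ref{Lw} and H\"older's inequality, $\si$ is an $A_2$ weight, and $\si$, $\si^{-1}$, $n^2$ belong to $L^s_{\rm loc}$ for some $s>1$. Consequently, (W) implies that $w^{\pm1}\in L^s(\Om)$ for some $s>1$.

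Let $H_0^1(\Om;w)$ be the completion of $C_0^\infty(\Om)$ for the norm $(\int u^2+w|\nabla u|^2)^{1/2}$. Under (W), it embeds in $W_0^{1,2s/(s+1)}(\Om)$, and hence compactly in $L^2(\Om)$. So the self-adjoint operator $\mcA=-\Div(w\nabla)$ with this form domain is positive and has compact resolvent. By spectral theory, \eqref{wave} has a unique solution in $C([0,T];H_0^1(\Om;w))\cap C^1([0,T];L^2(\Om))$. When $v=0$, the energy
\[
E=\frac12\int_\Om\big((\pt_t\vp)^2+w|\nabla\vp|^2\big)\df x
\]
is constant.

For a model pair and an open set $U\subset\R^2$, we consider the Helmholtz equation
\begin{equation}\label{helm}
\Div(\si\nabla u)+\si k^2u=F:=\sqrt\si\,k\,h\quad\text{in }U,\qquad h\in L^2(U).
\end{equation}
We write $\|h\|=\|h\|_{L^2(U)}$ and
\[
e=\si(|\nabla u|^2+k^2u^2),\qquad \mcL=\frac\si k(|\nabla u|^2-k^2u^2).
\]

\begin{definition}
A {\it solution} of \eqref{helm} is a real function $u\in W^{1,1}_{\rm loc}(U)$ with $e\in L^1(U)$ that satisfies \eqref{helm} in the sense of distributions.
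\end{definition}

We use two standard facts on $A_2$ weights \cite{FKS,Kilpelainen}. If $u\in W^{1,1}_{\rm loc}$ and $\nabla u\in L^2(\si)$, then $u\in L^2_{\rm loc}(\si)$. If $u$ also has compact support, its mollifications converge to it in $H^1(\si)$. By the Sobolev inequality they then converge in $L^2(\si n^2)$, in both cases of Definition \ref{D1}. Thus $\zeta u$ may be used as a test function in \eqref{helm} for every $\zeta\in C_0^\infty(U)$.

\subsection{Regularity within a wavelength}

\begin{lemma}\label{Lreg}
Let $u$ solve \eqref{helm}. Let $B=B(y,r)\subset U$, with $r\le|y|/2$ and $N(y,r)\le\Lambda$, and put $B'=B(y,r/2)$. Then $u\in W^{2,16/9}(B')$ and
\begin{equation}\label{reg}
r^2\Big(r^{-2}\int_{B'}e^4\df x\Big)^{1/4}\le C_\Lambda\int_B(e+h^2)\df x.
\end{equation}
\end{lemma}

\begin{proof}
The equation and both sides of \eqref{reg} are invariant under dilations, with $k$ and $h$ scaled as inverse lengths. So we may assume that $r=1$, $\si(y,1)=1$ and $\int_B(e+h^2)=1$. Put $N=N(y,1)$ and $p=16/9$. The functions $\si^{\pm1}$ and $(k/N)^{\pm1}$ are bounded in $L^{100}(B)$ by Lemma \ref{Lw}. Hence $\nabla u$ and $Nu$ are bounded in $L^{19/10}(B)$, and so is $\Gamma$. Let $\bar u$ be the mean of $u$ over $B$. By the Sobolev--Poincar\'e inequality, $u-\bar u$ and $Nu$ are bounded in $L^{38}(B)$ by $C_\Lambda$.

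Take $\zeta\in C_0^\infty(B)$ equal to $1$ on $B'$, and put $u_1=\zeta(u-\bar u)$ and $\si_1=\exp\psi_2$. Then $\Div(\si_1\nabla u_1)=\si_1g$, where
\[
g=\zeta\Big(\frac{kh}{\sqrt\si}-k^2u-a\frac{x\cdot\nabla u}{|x|^2}\Big)+2\nabla\zeta\cdot\nabla u+(u-\bar u)(\Delta\zeta+\nabla\psi_2\cdot\nabla\zeta).
\]
Since $\frac1{38}+\frac{10}{19}<\frac1p$, we have $\|g\|_{L^p(B)}\le C_\Lambda$.

Because $p<2$, Hardy's inequality gives $\|r_z^{-1}\nabla\phi\|_{L^p(B)}\le C\|\phi\|_{W^{2,p}(B)}$ uniformly in $z$. Therefore $\|\nabla\psi_2\cdot\nabla\phi\|_{L^p}\le C\eta\|\phi\|_{W^{2,p}}$. For small $\eta$, the operator $\Delta+\nabla\psi_2\cdot\nabla$ is thus an isomorphism from $W^{2,p}(B)\cap W_0^{1,p}(B)$ onto $L^p(B)$, with uniformly bounded inverse.

Let $u_2$ be the preimage of $g$. Then $u_2\in W_0^{1,16}(B)$ and $\Div(\si_1\nabla(u_1-u_2))=0$. Both $u_1$ and $u_2$ lie in the closure of $C_0^\infty(B)$ in $H^1(\si_1)$, so $u_1=u_2$. Hence $\|\nabla u\|_{L^{16}(B')}\le C_\Lambda$, and \eqref{reg} follows from H\"older's inequality.
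\end{proof}

\section{Non-concentration}\label{S3}

In this section we bound the energy in a disc by the size of the disc in wavelengths. We begin with the multiplier identities.

\subsection{Multiplier identities}

\begin{lemma}\label{Lid}
Let $u$ solve \eqref{helm}, and let $Y\in C_0^\infty(U\setminus\{0\};\R^2)$. For $X=Y$ and for $X=Y/k$,
\begin{equation}\label{id1}
\int\Big(\si DX(\nabla u,\nabla u)-\tfrac12\Div(\si X)|\nabla u|^2+\tfrac12\Div(\si k^2X)u^2\Big)=-\int F\,X\cdot\nabla u.
\end{equation}
For $X=Y/k$, this identity reads
\begin{equation}\label{id2}
\begin{split}
&\int\frac\si k\Big(DY(\nabla u,\nabla u)+(\nabla\log k\wedge\nabla u)(Y\wedge\nabla u)\Big)\\
&\qquad=\frac12\int\big(\Div Y+Y\cdot\nabla\log(\si k)\big)\mcL-\int\sqrt\si\,h\,Y\cdot\nabla u.
\end{split}
\end{equation}
If $\zeta\in C_0^\infty(U)$, or if $k\zeta\in C_0^\infty(U\setminus\{0\})$, then
\begin{equation}\label{id3}
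\int\zeta k\mcL=-\int\si u\nabla u\cdot\nabla\zeta-\int F\zeta u.
\end{equation}
\end{lemma}

\begin{proof}
Away from the origin, $\si$, $k^{\pm1}$, $u$ and $\nabla u$ belong to $W^{1,16/9}_{\rm loc}\subset L^{16}_{\rm loc}$. A product of at most eight such functions lies in $W^{1,1}_{\rm loc}$ and obeys the Leibniz rule. So we may multiply \eqref{helm} by $X\cdot\nabla u$ or by $\zeta u$ and integrate by parts. The case $\zeta\in C_0^\infty(U)$ was justified in Section \ref{S2}. This gives \eqref{id1} and \eqref{id3}.

Put $q=\Div Y+Y\cdot\nabla\log(\si k)$ and $g=\nabla\log k$. Then
\[
\Div(\si kY)=\si kq,\qquad \Div(\si Y/k)=\frac\si k(q-2Y\cdot g).
\]
Now \eqref{id2} follows from $(g\cdot Y)|\xi|^2-(g\cdot\xi)(Y\cdot\xi)=(g\wedge\xi)(Y\wedge\xi)$.
\end{proof}

In the next lemma, it matters that the first constant does not depend on $\Lambda$.

\begin{lemma}\label{Lrel}
There is $\e_0\in(0,\frac1{64}]$, depending only on $a$ and $\beta$, with the following property. Let $\Lambda\ge1$, and let $\eta$ be small in terms of $a,\beta,\Lambda$. Suppose that $y=0$ or $r\le\e_0|y|$, that $B(y,4r)\subset U$, and that $1\le N(y,r)\le\Lambda$. Then every solution of \eqref{helm} satisfies
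\begin{equation}\label{rel}
\int_{B(y,r)}e\df x\le C\int_{B(y,4r)\setminus B(y,r)}e\df x+C_\Lambda\|h\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $W=\int_{B(y,4r)}(e+h^2)$. If $y=0$, cover $B(0,2r)\setminus\{0\}$ by discs $B(x_i,|x_i|/4)$, with $|x_i|\le2r$, whose doubles have bounded overlap. If $y\ne0$, use the single disc $B(y,2r)$. On each of these discs, the $L^{4/3}$ mean of $r_y\Gamma$ is at most $C\eta$, and that of $k^2r_y^2$ is at most $C_\Lambda$. So \eqref{reg} and H\"older's inequality give
\begin{equation}\label{rel1}
\int_{B(y,2r)}r_y\Gamma e\le C_\Lambda\eta W,\qquad \int_{B(y,2r)}k^2r_y^2e\le C_\Lambda W.
\end{equation}

Let $y=0$ and $\zeta=\vartheta(|x|/2r)$. We may take $X=\zeta x$ in \eqref{id1}. Indeed, cutting $X$ off inside $B(0,\rho)$ creates terms bounded by $C\int_{B(0,\rho)}e$, which tend to $0$, and the remaining terms converge by \eqref{rel1}. The integrand on the left of \eqref{id1} is
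\[
\frac\beta2\zeta e-\frac{a+\beta}2\zeta k\mcL+O\big((|\nabla\zeta|+\zeta\Gamma)\,r_y\,e\big).
\]
We apply \eqref{id3} to the second term. On $\supp\nabla\zeta$, by \eqref{jensen} and $N(y,r)\ge1$,
\[
\si|u||\nabla u||\nabla\zeta|\le\frac{Ce}{kr}\le C\Theta_{2r}e\le C(1+r_y\Gamma)e.
\]
By \eqref{rel1}, the terms containing $F$ are at most $C_\Lambda\|h\|W^{1/2}$. Hence
\[
\int_{B(y,r)}e\le C\int_{B(y,2r)\setminus B(y,r)}e+C_\Lambda\eta W+C_\Lambda\|h\|W^{1/2}.
\]
This implies \eqref{rel} for small $\eta$.

For $y\ne0$, use $\zeta=\vartheta(r_y/2r)$ and $X=\zeta\,(x-y)$. The computation is the same, with $(a,\beta)$ replaced by $(0,1)$. The powers of $|x|$ add an error $O(\e_0\zeta e)$, which is absorbed when $\e_0$ is small.
\end{proof}

\subsection{The main estimate}

Let $\chi\in C_0^\infty(U)$, with $0\le\chi\le1$ and $0\notin\supp\nabla\chi$. Let $V\subset U$ be an open neighborhood of $\supp\nabla\chi$. Given a solution of \eqref{helm}, we define a measure on $\R^2$ by
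\[
\mathrm dm=\chi^2e\df x.
\]

\begin{theorem}\label{Tmain}
There are $\eta_0,C_0>0$, depending only on $a$ and $\beta$, such that the following holds for $\eta\le\eta_0$. There are $\la_0$ and $C_1$, independent of $u$, $h$ and $\la$, such that, with
\[
\mcR=\|h\|^2+\|h\|\,m(\R^2)^{1/2}+\frac{C_1}\la\int_Ve\df x,
\]
every solution of \eqref{helm} with $\la\ge\la_0$ satisfies
\begin{align}
m(B(y,r))&\le C_0\max\{1,N(y,r)\}\,\mcR&&\text{for all discs},\label{main1}\\
\int_{D(y,R)}\Theta_R\df m&\le C_0N(y,R)\,\mcR&&\text{for all cells with }N(y,R)\ge1.\label{main2}
\end{align}
Moreover, for every $\la>0$, the only compactly supported solution in $\R^2$ with $h=0$ is $u=0$.
\end{theorem}

\begin{proof}
Let $L$ be a large number, to be fixed in terms of $a$ and $\beta$. We then choose $\eta_0$, and finally $\la_0$ and $C_1$. Constants written $C$ or $c$ do not depend on $L$. Constants written $C'$ may depend on everything except $u$, $h$, $\la$ and $C_1$.

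Define $\ell(y)$ by $N(y,\ell(y))=L$, and put
\[
M=\sup_y\sup_{r\ge\ell(y)}\frac{m(B(y,r))}{N(y,r)},\qquad M_0=\sup_{r\ge\ell(0)}\frac{m(B(0,r))}{N(0,r)},\qquad M^*=M+\mcR.
\]
These numbers are finite, and $m(B(y,r))\le M\max\{L,N(y,r)\}$ for every disc. The proof has seven steps.

\medskip
{\it Step 1: The cut-off on small discs.}
By Lemma \ref{Lw} (i),
\begin{equation}\label{small}
\la r^2\le C'N(x,r)\qquad\text{for }x\in\supp\nabla\chi,\ r\le2|x|.
\end{equation}
Let $B$ be a disc with $N\le CL$ that meets $\supp\chi$. Its radius tends to zero uniformly as $\la\to\infty$. So, for $\la\ge\la_0$, we have $B\subset U$, and either $\chi$ is constant on $B$, or $B$ meets $\supp\nabla\chi$ and lies in $V$. In the second case, \eqref{small} gives $\sup_B\chi^2\le2\inf_B\chi^2+C'/\la$.

Multiply \eqref{reg} and \eqref{rel} by $\sup_B\chi^2$. We conclude that, on such discs, both estimates hold with $\chi^2e$ in place of $e$, up to an additional term $C_L\mcR$.

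\medskip
{\it Step 2: Singular integrals against $m$.}
Let $D=D(y,R)$ be a cell with $N=N(y,R)\ge1$. Put $\phi(s)=\min\{s,s^{5/4}\}$. We claim that
\begin{equation}\label{growth}
m(D\cap B(z,tR))\le C_LM^*\phi(Nt^{0.99})\qquad\text{for }z\in\R^2,\ 0<t\le1.
\end{equation}
For $t\ge\frac18$, this follows from $m(D)\le LMN$. Otherwise the set is empty or lies in a disc $B(x,\rho)$ with $x\in D$ and $\rho=2tR\le R/4\le|x|/2$. Since $N(x,\rho)\le CNt^{0.99}$, it is enough to bound $m(B(x,\rho))$ by $C_LM^*\phi(N(x,\rho))$.

Let $\rho_1=\min\{R/4,\ell(x)\}$, so that $c\le N(x,\rho_1)\le L$. If $\rho\ge\rho_1/2$, then $N(x,\rho)\ge c$, and the bound follows from the definition of $M$. If $\rho<\rho_1/2$, then Step 1, \eqref{reg} and H\"older's inequality give
\[
m(B(x,\rho))\le C_LM^*(\rho/\rho_1)^{3/2}.
\]
In this case $c(\rho/\rho_1)^{1.01}\le N(x,\rho)\le L$, and the bound follows again. This proves \eqref{growth}.

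Integrating \eqref{growth} in $t$, and using $0.99\cdot\frac54>\frac65$, we obtain
\[
\int_D(R/r_z)^{1/2}\df m\le C_LM^*N,\qquad \int_D(R/r_z)^{6/5}\df m\le C_LM^*N^{5/4}.
\]
Now use \eqref{jensen} and the inequality $\Theta_R^4R/r_z\le\Theta_R^{24}+(R/r_z)^{6/5}$. Uniformly in $z$, we get
\begin{equation}\label{sing}
\int_D(\Theta_R^4-1)\df m\le C_L\eta M^*N,\qquad \int_D\Theta_R^4\frac R{r_z}\df m\le C_LM^*N^{5/4}.
\end{equation}
Since $(kR)^{-1}\le C\Theta_R/N$ on $D$, we also have
\begin{equation}\label{flux}
\frac1R\int_D\frac{\mathrm dm}k\le C\frac{m(D)}N+C_L\eta M^*\le C_LM^*.
\end{equation}

\medskip
{\it Step 3: Equipartition of energy.}
Define the zones
\[
Z(0)=\{|x|\ge\ell(0)\},\qquad Z(y)=\{\ell(y)\le r_y\le|y|/4\}\quad\text{for }y\ne0.
\]
The latter may be empty. Let $R_j=2^j\ell(y)$, $N_j=N(y,R_j)$ and $A_j=\{R_j/2\le r_y<R_j\}$, for those $j\ge1$ for which $A_j$ meets $Z(y)$. These annuli cover $Z(y)$. Each $A_j$ lies in the cell $D(y,R_j)$, and $N_j\ge(1+c)^jL$.

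We claim that if $p$ is smooth, is supported in $Z(y)$, and satisfies $r_y|p|+r_y^2|\nabla p|\le C$, then
\begin{equation}\label{equi}
\Big|\int\chi^2p\,\mcL\df x\Big|\le(CL^{-1}+C_L\eta)M+C_L\mcR.
\end{equation}
Apply \eqref{id3} with $\zeta=\chi^2p/k$. Use $\si|u||\nabla u|\le e/k$ and $\si u^2\le e/k^2$, and note that
\[
|\nabla(p/k)|\le Ck^{-1}R_j^{-2}(1+R_j\Gamma)\quad\text{on }A_j.
\]
By \eqref{sing}, the term containing $\nabla(p/k)$ contributes on $A_j$ at most
\[
CN_j^{-2}\int_{A_j}\Theta_{R_j}^2(1+R_j\Gamma)\df m\le CN_j^{-1}M+C_L\eta M^*N_j^{-3/4}.
\]
The term containing $h$ contributes at most
\[
C\|h\|N_j^{-1}\Big(\int_{A_j}\Theta_{R_j}^2\df m\Big)^{1/2}\le C_L(\mcR M^*)^{1/2}N_j^{-1/2}.
\]
The term containing $\nabla\chi$ occurs only if $A_j$ meets $\supp\nabla\chi$. Then $\la R_j^2\le C'N_j$ by \eqref{small}, and the contribution is at most
\[
C'R_jN_j^{-2}\Big(\int_Ve\Big)^{1/2}\Big(\int_{A_j}\Theta_{R_j}^4\df m\Big)^{1/2}\le(\mcR M^*)^{1/2}N_j^{-1},
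\]
provided that $C_1$ is large. Summation over $j$ and Young's inequality give \eqref{equi}.

\medskip
{\it Step 4: The effect of the curvature at one point.}
Let $\mcY(y)$ be the set of fields $Y=b\,\nu_y$, where $b$ is smooth, is supported in $Z(y)$, and satisfies
\[
|b|+r_y|\nabla b|+r_y^2|D^2b|\le1.
\]
The function $b$ need not be radial. For $Y\in\mcY(y)$ and $z\in\R^2$, set
\begin{gather*}
P(Y)=\int\chi^2\frac\si kDY(\nabla u,\nabla u),\\
I_z(Y)=\int\chi^2\frac\si k\frac{(\nu_z\wedge\nabla u)(Y\wedge\nabla u)}{r_z},\qquad J_z(Y)=\int\chi^2\frac{Y\cdot\nu_z}{r_z}\mcL.
\end{gather*}
Define also
\[
S_1=\sup_{y\ne0}\sup_{Y\in\mcY(y)}|P(Y)|,\qquad S_2=\sup_{y\in\R^2}\int_{Z(y)}\chi^2\frac\si k\frac{(\nu_y\wedge\nabla u)^2}{r_y}.
\]
If $A_j$ meets $\supp\chi$, then $N_j\le C'\la$. So the number of such $j$ is bounded uniformly in $y$, and $S_1$ and $S_2$ are finite by \eqref{flux}. We claim that
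\begin{equation}\label{inter}
|I_z(Y)|+|J_z(Y)|\le C(S_1+S_2)+C_LM^*\qquad\text{for all }y,z\text{ and }Y\in\mcY(y).
\end{equation}

If $z=y$, this follows from the definition of $S_2$ and from \eqref{equi}. Let $d=|y-z|>0$. We split both integrals by means of
\[
\zeta_1=\vartheta(4r_z/d),\qquad \zeta_3=1-\vartheta(r_y/4d),\qquad \zeta_2=1-\zeta_1-\zeta_3.
\]

On $\supp\zeta_3$, we have $r_y\ge2d$, $r_z\ge r_y/2$ and $|\nu_z-\nu_y|\le2d/r_y$. Since $Y$ is parallel to $\nu_y$,
\[
\frac{|\nu_z\wedge\xi|\,|Y\wedge\xi|}{r_z}\le2\frac{(\nu_y\wedge\xi)^2}{r_y}+\frac{4d}{r_y^2}|\xi|^2.
\]
By \eqref{flux}, this part of $I_z$ is at most $2S_2+C_LM^*\sum_{R_j\ge2d}d/R_j$. To this part of $J_z$ we apply \eqref{equi} with center $y$.

On $\supp\zeta_2$, we have $r_z\ge d/8$ and $r_y\le4d$. By \eqref{flux}, both parts are at most $C_LM^*\sum_{R_j\le8d}R_j/d\le C_LM^*$.

It remains to treat $\zeta_1$. We may assume that $D=B(z,d/4)$ meets $Z(y)$. Then $d\le|z|$: this is clear if $y=0$, and otherwise $3d\le|y|$. Also $5d/4\ge\ell(y)$, so that $N(z,d/4)\ge cL\ge1$. Thus $z\ne0$, and $D$ is a cell to which Step 2 applies.

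Let $\rho=\min\{2\ell(z),d/4\}$. Then $1\le N(z,\rho)\le CL$, and \eqref{sing} and \eqref{flux} give
\begin{equation}\label{near}
\int_{B(z,\rho)}\frac{\mathrm dm}{k\,r_z}+\frac1d\int_D\frac{\mathrm dm}k\le C_LM^*.
\end{equation}
So, at the cost of $C_LM^*$, we may replace $\zeta_1$ by
\[
\zeta=\zeta_1\big(1-\vartheta(r_z/2\ell(z))\big),
\]
which is supported in $Z(z)$. On $D$ we have $|DY|\le C/d$. Hence \eqref{equi}, now with center $z$, applies to the remaining part of $J_z$.

In the remaining part of $I_z$, by \eqref{near}, we may replace $Y$ by the constant vector $Y_0=Y(z)$. Put $\widetilde Y=(Y_0\cdot\nu_z)\nu_z$. Then
\begin{equation}\label{key}
\frac{(\nu_z\wedge\xi)(Y_0\wedge\xi)}{r_z}=-D\widetilde Y(\xi,\xi)+2(Y_0\cdot\nu_z)\frac{(\nu_z\wedge\xi)^2}{r_z}.
\end{equation}
To check this, let $(\xi_r,\xi_\theta)$ and $(Y_r,Y_\theta)$ be the polar components of $\xi$ and $Y_0$ about $z$. The left side is $\xi_\theta(Y_r\xi_\theta-Y_\theta\xi_r)/r_z$, while $D\widetilde Y(\xi,\xi)=\xi_\theta(Y_r\xi_\theta+Y_\theta\xi_r)/r_z$.

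Now $c\,\zeta\widetilde Y\in\mcY(z)$, and $|\nabla\zeta|\le Cd^{-1}\mathbf 1_D+Cr_z^{-1}\mathbf 1_{B(z,\rho)}$. By \eqref{key} and \eqref{near}, the remaining part of $I_z$ is at most
\[
|P(\zeta\widetilde Y)|+2S_2+C_LM^*\le C(S_1+S_2)+C_LM^*.
\]
This proves \eqref{inter}.

\medskip
{\it Step 5: The virial inequality.}
From now on, $\mcE$ denotes any quantity of the form
\[
C\eta(S_1+S_2)+(CL^{-1}+C_L\eta)M+C_L\mcR.
\]
Let $Y\in\mcY(y)$. Apply \eqref{id2} to $\chi^2Y$, and insert
\[
\nabla\log k=(\beta-1)\frac{x}{|x|^2}+\int\frac{\nu_z}{r_z}\df\mu_1(z),
\]
together with the corresponding formula for $\si$. Fubini's theorem applies by \eqref{sing}. With $p=\Div Y+(a+\beta-1)Y\cdot x/|x|^2$, we obtain
\begin{align*}
|P(Y)+(\beta-1)I_0(Y)|\le{}&\int\big(|I_z(Y)|+|J_z(Y)|\big)\df\mu(z)+\Big|\int\chi^2p\,\mcL\Big|\\
&+\|h\|\,m(\R^2)^{1/2}+3\int\chi|\nabla\chi|\frac ek.
\end{align*}
The first two terms are bounded by \eqref{inter} and \eqref{equi}. For the last one, cover $\supp\nabla\chi$ by finitely many cells that do not depend on $\la$. On these, $k(y,R)$ and $N(y,R)$ are comparable to $\la$. By the Cauchy--Schwarz inequality and \eqref{sing}, the last term is at most
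\[
C'\la^{-1}\Big(\int_Ve\Big)^{1/2}(\la M^*)^{1/2}\le(\mcR M^*)^{1/2}.
\]
Therefore
\begin{equation}\label{vir}
|P(Y)+(\beta-1)I_0(Y)|\le\mcE\qquad\text{for all }y\text{ and }Y\in\mcY(y).
\end{equation}

\medskip
{\it Step 6: Discs centered at the origin.}
Fix a smooth function $\theta$ with $\theta=0$ on $[0,\frac12]$, $\theta'>0$ on $(\frac12,4)$ and $\theta=1$ on $[4,\infty)$. Let $y=0$ and $R\ge2\ell(0)$. Take $Y=b(r_y)\nu_y$ with $b(r)=\theta(r/R)$, so that $cY\in\mcY(0)$. Then
\[
P(Y)+(\beta-1)I_0(Y)=\int\chi^2\frac\si k\Big(b'(\nu_y\cdot\nabla u)^2+\beta\frac b{r_y}(\nu_y\wedge\nabla u)^2\Big).
\]
Since $\beta>0$, \eqref{vir} gives
\begin{equation}\label{pos}
\frac1R\int_{\{3R/4<r_y<3R\}}\chi^2\frac\si k|\nabla u|^2+\int\chi^2\frac\si k\frac b{r_y}(\nu_y\wedge\nabla u)^2\le\mcE.
\end{equation}

Let $A(R)=\{R\le r_y<2R\}$. Apply \eqref{equi} to a function $p$ with $0\le p\le1/R$ that equals $1/R$ on $A(R)$ and is supported in $\{3R/4<r_y<3R\}$. Since $e/k=2\si|\nabla u|^2/k-\mcL$, we get
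\[
\frac1R\int_{A(R)}\frac{\mathrm dm}k\le\mcE.
\]
On $A(R)$,
\[
1\le\Theta_{2R}^{-1}+(\Theta_{2R}-1)\le C\frac{k(y,2R)}k+(\Theta_{2R}-1).
\]
So \eqref{sing} yields
\begin{equation}\label{ann}
m(A(R))\le N(y,R)\,\mcE.
\end{equation}
By Step 1, \eqref{rel} with $r=2\ell(y)$, and \eqref{ann} with $R=2\ell(y)$ and $R=4\ell(y)$, we have $m(B(y,2\ell(y)))\le L\mcE$. We add \eqref{ann} over the radii $R=2^j\ell(y)<r$ with $j\ge1$. Since $N(y,2^j\ell(y))$ grows geometrically,
\begin{equation}\label{disc}
m(B(y,r))\le N(y,r)\,\mcE\qquad\text{for }r\ge\ell(y).
\end{equation}
That is, $M_0\le\mcE$.

\medskip
{\it Step 7: Other centers, and conclusion.}
Let $y\ne0$, and suppose that $Z(y)$ is not empty. Then $N(y,|y|/4)\ge L$ and $B(y,|y|/4)\subset B(0,2|y|)$. By \eqref{flux} and Step 6,
\begin{equation}\label{whit}
\frac1{|y|}\int_{B(y,|y|/4)}\frac{\mathrm dm}k\le CM_0+C_L\eta M^*\le\mcE.
\end{equation}
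Hence $|I_0(Y)|\le\mcE$ for $Y\in\mcY(y)$, and \eqref{vir} gives $S_1\le\mcE$.

For $2\ell(y)\le R\le|y|/32$, take $Y=b(r_y)\nu_y$ with $b(r)=\theta(r/R)\vartheta(4r/|y|)$. In $P(Y)$, the term containing $\vartheta'$ is bounded by \eqref{whit}, and the other terms are nonnegative. Thus \eqref{pos} holds with center $y$. The argument of Step 6 now gives \eqref{ann} for these $R$, and then \eqref{disc} for $\ell(y)\le r\le\e_0|y|/2$.

Every remaining disc with $r\ge\ell(y)$ has $r>\e_0|y|/2$, and so lies in $B(0,Cr)$. For such a disc, $m(B(y,r))\le CM_0N(y,r)$. Therefore $M\le\mcE$.

To bound $S_2$, we use \eqref{pos} with $R=2\ell(y)$, whenever $y=0$ or $2\ell(y)\le|y|/32$. The part of $Z(y)$ where $b\ne1$ is covered by a bounded number of annuli $A_j$. In the remaining case, so is all of $Z(y)$. By \eqref{flux}, each annulus contributes at most $CM+C_L\eta M^*\le\mcE$. Hence $S_2\le\mcE$.

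Altogether,
\[
M+S_1+S_2\le C\eta(S_1+S_2)+(CL^{-1}+C_L\eta)M+C_L\mcR.
\]
Choose $L$ large and then $\eta_0$ small. All the quantities are finite, so $M\le C_L\mcR$. This gives \eqref{main1}, and then \eqref{main2} by \eqref{sing}.

Finally, let $U=\R^2$, let $u$ have compact support, and take $\chi=1$ near $\supp u$. Then $\chi^2e=e$, so Step 1 is trivial and all the terms containing $\nabla\chi$ vanish. The size of $\la$ and the integral over $V$ were used nowhere else. Thus $h=0$ implies $M=0$, for every $\la>0$.
\end{proof}

\section{Observability}\label{S4}

We assume (W) throughout this section, except in the proof of Theorem \ref{T2}. We write $\|\cdot\|$ for the norm of $L^2(\Om)$. The constants $C'$ are independent of $\la$ and of the solution.

\begin{definition}
A disc $B(x_0,\rho)$ is a {\it model disc} if, after $x_0$ is translated to the origin, $(w,w^{-1/2})$ agrees on $B(x_0,\rho)\cap\Om$ with a model pair $(\si,n)$ for which $\eta\le\eta_0$. Its {\it size} is $C_0\,\rho\,n(0,\rho)$.
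\end{definition}

By Lemma \ref{Lrep}, every point of $\overline\Om$ is the center of a model disc. Smaller concentric discs are model discs for the same pair, and their sizes tend to zero by Lemma \ref{Lw} (i).

\subsection{Resolvent estimates}

For real $u\in D(\mcA)$ and $\la\ge1$, put
\[
f=\la^{-1}(\mcA-\la^2)u,\qquad W=\|u\|^2+\|f\|^2.
\]
In a model disc, $u$ solves \eqref{helm} with $h=-f$ and $e=w|\nabla u|^2+\la^2u^2$. Moreover,
\[
\int_\Om e\df x=2\la^2\|u\|^2+\la(f,u)\le3\la^2W.
\]

\begin{lemma}\label{Lnc}
\begin{itemize}
\item[\rm(i)] Let $B$ be a model disc with center $x_0$, and let $K\subset(B\cap\Om)\setminus\{x_0\}$ be compact. Then $\int_K(w+w^{-1})u^2\le C'W$ for large $\la$.
\item[\rm(ii)] For every $\kappa>0$ there is $\e>0$ such that $\int_{\Om\setminus\Om_\e}u^2\le\kappa W$ for large $\la$.
\end{itemize}
\end{lemma}

\begin{proof}
For any fixed cut-off in Theorem \ref{Tmain}, we have $\mcR\le C'\la W$. Take $\chi=1$ on $K$, and cover $K$ by finitely many cells. On these, $\si^{\pm1}\le C'\Theta_R$, and $1\le N\le C'\la$ for large $\la$. So \eqref{main2} gives (i).

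For small $\e$, the set $\Om\setminus\Om_\e$ lies in a fixed compact subset of $\Om$. Cover this subset by finitely many discs $B_i$, with centers $x_i$, whose doubles are model discs contained in $\Om$. By \eqref{main1}, for small $r$,
\[
\int_{B(x_i,r)}u^2\le C'\big(\la^{-1}+r\,n(0,r)\big)W,
\]
where $n$ is the model function at $x_i$. Fix $r$ so small that the sum of these integrals is at most $\kappa W/2$ for large $\la$. On the sets $\overline{B_i}\setminus B(x_i,r)$, use (i) and the inequality $\mathbf 1_{\Om\setminus\Om_\e}\le\e(w+w^{-1})$. This gives (ii).
\end{proof}

\begin{lemma}\label{Lres}
Let $\om\subset\Om$ be open. Suppose that $K=\Om\setminus\om$ is compact and that each component of $K$ lies in a model disc of size at most $\delta$. For all sufficiently small $\e$, the set $G=\om\cap\Om_\e$ has the following properties.
\begin{itemize}
\item[\rm(i)] There are $\la_*$ and $C'$ such that, for all $u\in D(\mcA)$ and $\la\ge\la_*$,
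\begin{equation}\label{res}
\|u\|^2\le4\delta^2\|f\|^2+C'\int_Gu^2\df x.
\end{equation}
\item[\rm(ii)] No eigenfunction of $\mcA$ vanishes almost everywhere on $G$.
\end{itemize}
\end{lemma}

\begin{proof}
Each component of a compact set is the intersection of the relatively open and closed subsets that contain it. So $K$ is a finite union of disjoint compact sets $K_i$, each lying in a model disc $B_i$ of size at most $\delta$. Let $x_i$ be the center of $B_i$. Choose disjoint open sets $U_i$ with $K_i\subset U_i\subset B_i\cap\Om$, and with $x_i\notin U_i$ unless $x_i\in K_i$. Take $\chi_i\in C_0^\infty(U_i)$ equal to $1$ near $K_i$, with $0\le\chi_i\le1$. Let $V_i\Subset U_i\setminus K_i\subset\om$ be a neighborhood of $\supp\nabla\chi_i$.

Apply \eqref{main1} with $U=U_i$ to the disc $B_i$. Write $m_i=\int\chi_i^2e$ and $f_i=\|f\|_{L^2(U_i)}$. For large $\la$,
\[
m_i\le\la\delta\big(f_i^2+f_im_i^{1/2}\big)+C'\int_{V_i}e,
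\]
and hence
\[
m_i\le2\la^2\delta^2f_i^2+C'\int_{V_i}e.
\]
Next, test the equation with $\zeta^2u$, where $\zeta\in C_0^\infty(U_i\setminus K_i)$, $0\le\zeta\le1$ and $\zeta=1$ on $V_i$. By Lemma \ref{Lnc} (i),
\[
\int_{V_i}w|\nabla u|^2\le2\la^2\int_\om u^2+2\la\|f\|\|u\|+4\int w|\nabla\zeta|^2u^2\le2\la^2\int_\om u^2+C'\la W.
\]
Summing over $i$, we find
\[
\|u\|^2\le2\delta^2\|f\|^2+C'\int_\om u^2+C'\la^{-1}W.
\]
Lemma \ref{Lnc} (ii), with $\kappa$ small, now gives \eqref{res}. The inequality remains true, with the same $\la_*$, when $\e$ decreases.

By \eqref{res}, property (ii) holds for eigenvalues at least $\la_*^2$. Suppose that an eigenfunction $u$ vanishes on all of $\om$. Then $u\mathbf 1_{U_i}$ is a compactly supported solution of the model equation in $\R^2$ with $h=0$. So $u=0$, by the last assertion of Theorem \ref{Tmain}. Thus restriction to $\om$ is injective on every eigenspace. There are finitely many eigenspaces below $\la_*^2$, and each has finite dimension. Since $\Om_\e$ increases to a set of full measure, restriction to $\om\cap\Om_\e$ is injective on each of them for small $\e$.
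\end{proof}

\subsection{The observability inequality}

\begin{theorem}\label{Tobs}
Let $\om$, $\delta$ and $G$ be as in Lemma \ref{Lres}, and let $T\ge100\,\delta$. Then every solution of \eqref{wave} with $v=0$ satisfies
\begin{equation}\label{obs}
E\le C'\int_0^T\!\!\int_G(\pt_t\vp)^2\df x\df t.
\end{equation}
\end{theorem}

\begin{proof}
{\it Step 1: High frequencies.}
Since $T\ge100\,\delta$, there is a real $\theta\in C_0^\infty(0,T/2)$, not identically zero, with $128\delta^2\int\theta'^2\le\int\theta^2$. By \eqref{res}, for all real $\la$ and all complex $u\in D(\mcA)$,
\[
\la^2\|u\|^2\le4\delta^2\|(\mcA-\la^2)u\|^2+C'\la^2\|u\|_{L^2(G)}^2+\la_*^2\|u\|^2.
\]
By density, we may suppose that $\vp$ is a finite sum of modes. Apply the last inequality to the Fourier transform in time of $\theta\vp$, and integrate in $\la$. We get
\[
\iint_Q(\pt_t(\theta\vp))^2\le4\delta^2\iint_Q(2\theta'\pt_t\vp+\theta''\vp)^2+C'\int_0^T\!\!\int_G(\pt_t(\theta\vp))^2+\la_*^2\iint_Q\theta^2\vp^2.
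\]
We have $\|\pt_t\vp\|^2=E+\frac14\frac{\mathrm d^2}{\mathrm dt^2}\|\vp\|^2$. So the left side equals $E\int\theta^2+O(\int_0^{T/2}\|\vp\|^2)$. The first term on the right is at most $64\delta^2E\int\theta'^2+C'\int_0^{T/2}\|\vp\|^2$. Hence
\begin{equation}\label{relax}
E\le C'\int_0^{T/2}\!\!\int_G(\pt_t\vp)^2+C'\int_0^{T/2}\|\vp\|^2.
\end{equation}

{\it Step 2: Compactness and uniqueness.}
Let $\mathcal N$ be the space of complex finite energy solutions with $\pt_t\vp=0$ on $G\times(0,T)$. The last term of \eqref{relax} is compact with respect to the energy, so $\mathcal N$ has finite dimension. Applying \eqref{relax} to difference quotients in time, we see that $\pt_t$ maps $\mathcal N$ into itself.

If $\mathcal N\ne\{0\}$, it therefore contains a solution $\exp(\mathrm i\la t)u$, where $\mcA u=\la^2u$, $\la\ne0$, $u\ne0$ and $u=0$ on $G$. This contradicts Lemma \ref{Lres} (ii). So $\mathcal N=\{0\}$.

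If \eqref{obs} failed, there would be solutions with $E=1$ whose observations tend to zero. By \eqref{relax} and compactness, a weak limit of them would be a nonzero element of $\mathcal N$. This proves \eqref{obs}.
\end{proof}

\subsection{Exact controllability}

\begin{proof}[Proof of Theorem \ref{T1}]
The free equation generates a unitary group on the energy space, and the control operator is bounded. By the Hilbert Uniqueness Method \cite{Lions}, \eqref{obs} is therefore equivalent to exact controllability from $G$ in time $T$.

For (i), cover $\overline\Om$ by finitely many model discs of size at most $T/100$. Let $r_*$ be a Lebesgue number of this cover, and apply Theorem \ref{Tobs}.

For (ii), take $\eta(\al)=\frac23\eta_0$, where $\eta_0$ corresponds to $a=\al$ and $\beta=1-\al/2$. Then any disc centered at $0$ that contains $\Om$ is a model disc. Let $T_0$ be $100$ times its size, and apply Theorem \ref{Tobs} again.
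\end{proof}

\begin{remark}
Part (ii) also yields boundary controls when $\pt\Om$ is Lipschitz. Extend the data by zero to a disc $\Om'$ that contains $\overline\Om\cup\supp\mu_0\cup\{0\}$, and steer them to rest from $\Om'\setminus\overline\Om$. The restriction of the solution to $Q$ solves the homogeneous equation. Its trace is a Dirichlet control in $C([0,T];H^{1/2}(\pt\Om))$, acting on the whole boundary.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T2}]
Here all orders are nonnegative. If they are less than $2$, apply Theorem \ref{T1} (i) with $\om=\Om$.

Suppose that $\al(x_0)\ge2$. There are only finitely many such points, and $w^{-1}$ is locally integrable away from them. So the energy form is still closable, and solutions are defined as before. The Laplacian of $\log w-2\log r_{x_0}$ is bounded below, so this function is locally bounded above. Given $\e$ and $T$, we can thus choose $\gamma$ and a disc $B(x_0,\rho)\Subset\Om$ on which $w\le\gamma^2r_{x_0}^2<\e$.

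Put $g(t,x)=1-\vartheta\big(\rho^{-1}r_{x_0}\exp(\gamma(T-t))\big)$. For $0\le t\le T$, we have $g=1$ outside $B(x_0,\rho)$ and $\pt_tg\le-\sqrt w\,|\nabla g|$. Hence every free solution $\widetilde\vp$ satisfies
\[
\frac{\mathrm d}{\mathrm dt}\int_\Om g\big((\pt_t\widetilde\vp)^2+w|\nabla\widetilde\vp|^2\big)\df x\le0.
\]
Take $\widetilde\vp(0)=0$, and take $\pt_t\widetilde\vp(0)\ne0$ supported where $g(0,\cdot)=0$. Then $\pt_t\widetilde\vp=0$ on $\Om_\e\times(0,T)$. So, for every solution $\vp$ controlled from $\Om_\e$, the quantity
\[
\int_\Om\big(\pt_t\vp\,\pt_t\widetilde\vp+w\nabla\vp\cdot\nabla\widetilde\vp\big)\df x
\]
is constant in time. The initial state of $\widetilde\vp$ therefore cannot be steered to rest.
\end{proof}

\section{Eigenfunctions on Alexandrov surfaces}\label{S5}

In each chart, $n^2\in L^s_{\rm loc}$ for some $s>1$. So $H^1(\Sigma)$ embeds compactly in $L^2(\Sigma)$, and the spectrum is discrete.

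\begin{proof}[Proof of Theorem \ref{T3}]
Let $u$ be a real linear combination of the $\Phi_j$ with $\la\le\la_j<\la+1$, normalized in $L^2(\Sigma)$. By duality and compactness, it suffices to prove $|u|^2\le C'\la$ near each point of $\Sigma$.

{\it Step 1: The energy within a wavelength.}
By Lemma \ref{Lrep}, the given point is the center of a coordinate disc $U=B(0,4\rho)$ on which $(1,n)$ agrees with a model pair, with $\eta$ as small as we wish. Here $2\pi\beta>0$ is the cone angle at the point.

Put $f=\la^{-1}(\Delta_\Sigma+\la^2)u$, so that $\|f\|_{L^2(\Sigma)}\le3$. Then $u$ solves \eqref{helm} with $h=nf$. Thus $\|h\|\le3$ and $\int_Ue\le5\la^2$. Take $\chi=1$ on $B(0,2\rho)$ in Theorem \ref{Tmain}; then $\mcR\le C'\la$.

For $|y|\le\rho$, choose $r$ with $N(y,r)=1$. When $\la$ is large, $B(y,r)\subset B(0,2\rho)$ for all such $y$, and \eqref{main1} gives
\begin{equation}\label{one}
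\int_{B(y,r)}\big(|\nabla u|^2+k^2u^2+h^2\big)\df x\le C'\la.
\end{equation}

{\it Step 2: The pointwise bound.}
Rescale $B(y,r)$ to the unit disc $B$. This preserves \eqref{one} and the equation $\Delta u=kh-k^2u$. By Lemma \ref{Lw} (ii) and (iii), there is $s>1$, depending only on $\beta$, such that
\[
\|k\|_{L^{2s}(B)}+\|\log k\|_{L^1(B)}\le C.
\]
In particular, $k\ge c$ on half of $B$. So Poincar\'e's inequality and \eqref{one} give $\|u\|_{H^1(B)}^2\le C'\la$.

Since $H^1(B)\subset L^q(B)$ for all finite $q$, we obtain $\|\Delta u\|_{L^p(B)}^2\le C'\la$ with $p=2s/(s+1)\in(1,s)$. The interior $W^{2,p}$ estimate and the embedding $W^{2,p}\subset C^0$ now show that $u$ is continuous and that $|u(y)|^2\le C'\la$.

Bounded values of $\la$ involve only finitely many eigenfunctions. Each of them is continuous by the same elliptic argument. This proves \eqref{horm}. The bound on the number of eigenvalues follows by integration over $\Sigma$.
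\end{proof}

\begin{corollary}
Estimate \eqref{horm} holds for the Neumann Laplacian and for the Dirichlet Laplacian on every bounded convex planar domain, with a constant depending on the domain.
\end{corollary}

\begin{proof}
Let $\Psi$ map the unit disc conformally onto the domain. The Herglotz representation of convex maps \cite{Pommerenke} reads
\[
|\Psi'(x)|=c\exp\Big(-2\int\log|x-z|\df\mu_0(z)\Big),
\]
where $\mu_0$ is a probability measure on the unit circle. Its atoms are the exterior angles divided by $2\pi$, so they are less than $\frac12$.

Use the right side to define $n$ on the whole plane. Then $n^2|\mathrm dx|^2$ is invariant under inversion in the unit circle. It therefore defines a metric on the sphere, with curvature $4\pi\mu_0$, to which Theorem \ref{T3} applies. The even and odd eigenfunctions of this sphere are the Neumann and Dirichlet eigenfunctions of the domain.
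\end{proof}

\section{Concluding Remarks}\label{S6}

For a planar weight satisfying (W), the degeneracy creates no local obstruction to control, however the degenerate set is arranged. Theorem \ref{Tmain} describes the behavior of high-frequency waves near that set. Down to the wavelength, a small disc carries a share of the energy that is at most a constant times its radius divided by the mean wave speed.

Our results have three limitations. First, the proof is two-dimensional. Second, when the curvature is far from a single cone point, we require the control to cut the domain into small pieces; we do not identify a sharp geometric control condition. Third, the constants in Theorems \ref{T1} and \ref{T3} depend on the scale below which the curvature consists of one atom and a small remainder. In particular, we do not prove that they stay bounded when a cone point of large order is smoothed. It would be interesting to know whether, for convex surfaces, the constant in \eqref{horm} can be bounded in terms of the diameter and the area alone.

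\end{document}
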